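# Efficient Inference with Factor Instruments up to the Identification Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the factor instrumental variables (IV) model with $n$ observations, $p$ instruments, many controls, and factor strength $\psi$. Lee (2026) proves that a sample-splitting ridgeless estimator is asymptotically normal when $\psi\to\infty$ and $p=o(n\psi)$. We propose a spectral estimator that is asymptotically normal, with a consistent standard error, whenever $p=o(n^2\psi^2)$. It needs only four moments and does not use the number or the strength of the factors. Its variance is explicit. It equals the oracle variance if and only if $p=o(n\psi^2)$, a range that contains all of Lee's regimes, including those where the ridgeless estimator is inefficient. In the Gaussian model, this variance is the exact local minimax bound throughout the range $p=o(n^2\psi^2)$, and beyond that range no estimator is uniformly consistent. We also derive the limit distribution of the ridgeless estimator when $p=o(n\psi)$ fails.

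## 1 Introduction

Additional instruments bring both signal and noise. The factor IV model of Bai and Ng (2010) and Kapetanios and Marcellino (2010) makes this trade-off explicit: a few latent factors move the endogenous variable, and the instruments measure those factors with error. If the factors are strong, principal component analysis (PCA) recovers them. If they are weak, or diluted by many uninformative instruments, the leading components can be asymptotically orthogonal to them (Baik et al. (2005); Onatski (2012)).

Lee (2026) avoids estimating the factors by combining a ridgeless first stage with sample splitting. Let $r$ be the number of controls. Lee's Theorem 3 establishes asymptotic normality when $\psi\to\infty$, $p=o(n\psi)$, $r<n/2$, and $p/(n/2-r)$ stays away from zero and one. The variance matches that of an oracle who observes the factors if, in addition, $p/n\to\infty$ and $r/n\to0$. This leaves open how many instruments can be tolerated, and what the smallest attainable variance is.

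We answer both questions. The answers depend on the index
$$\theta=\psi\sqrt{(n-r)/p}.$$

| Regime | Smallest attainable variance |
|---|---|
| $\theta\to\infty$ | the oracle variance |
| $\theta\asymp1$ | of order $1/n$, strictly above the oracle variance |
| $\theta\to0$ and $n\theta^2\to\infty$ | of order $p/(n^2\psi^2)$ |
| $n\theta^2=O(1)$ | no uniformly consistent estimator exists |

Lee's conditions lie within the first row. Our first contribution is one estimator, with one standard error, that is asymptotically normal in the first three rows. It has no variance peak at an interpolation threshold, allows bounded $\psi$ and $r>n/2$, and loses nothing to sample splitting.

Our second contribution is a matching lower bound over all estimators, with the exact constant. The main step shows that the posterior mean of the factors approximately solves a linear equation. This yields the bound for any fixed number of factors, whether $p/n$ is bounded or diverges.

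Our third contribution concerns the ridgeless estimator itself. It remains asymptotically normal for $p=o(n^2\psi^2)$, but in the third row its variance is at least twice the bound.

Our approach is related to regularized IV estimation (Carrasco (2012); Hansen and Kozbur (2014)). The closest estimator is that of Farbmacher et al. (2024), who extend Nagar's (1959) correction by centering a ridge smoother to have trace zero. They assume $p\asymp n$ and isotropic random first-stage coefficients, and they optimize within the ridge family. Ding et al. (2025) base a jackknife Anderson–Rubin test on the unregularized Gram matrix. We use that matrix for weak signals, and the scale $n\psi/\sqrt p$ is implicit in their power formula. Mikusheva and Sun (2022) give the consistency threshold for fixed instruments with $p<n$. We also borrow the adjustment of the endogenous variable for the structural error (Kleibergen (2002)) and the use of random effects for many instruments (Chamberlain and Imbens (2004)). Our moment condition is a spectral version of identification through heteroskedasticity (Rigobon (2003)).

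This paper also draws on the literature on spiked random matrices. The limiting spectral measures that we use appear in Noiry (2019). Lecoiu et al. (2026) use such measures to find optimal spectral filters for prediction, and Lu et al. (2026) learn prediction filters from the data. Miolane (2017) and Montanari and Wu (2022) determine the limits of low-rank matrix estimation. Our one-factor formula is a fixed-point equation of the type found there. These papers do not study inference on a structural parameter under endogeneity.

Section 2 presents the model and the estimator. Section 3 states the results, Section 4 discusses their use, and Section 5 concludes. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c$ and $C$ may change from line to line. We write $a\asymp b$ if $c\le a/b\le C$, and $a\sim b$ if $a/b\to1$. All parameters may depend on $n$.

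## 2 The Model and Estimation

### 2.1 The Oracle Model

We observe $Y,D\in\mathbb R^n$, an $n\times p$ instrument matrix $Z$, and an $n\times r$ control matrix $X$ of rank $r$, generated by
$$
Y=D\alpha+X\delta+\boldsymbol\epsilon_y,\qquad D=F\rho+X\xi+\boldsymbol\epsilon_d,\qquad Z=F\Lambda'+X\Gamma+U. \tag{1}
$$
The $n\times J$ factor matrix $F$ is latent, and $\alpha$ is the parameter of interest. The coefficients $\delta,\xi,\Gamma$ are unrestricted. Lee's model has $\Gamma=0$.

Let $m=n-r$ and $M_X=I-X(X'X)^{-1}X'$. Choose an $n\times m$ matrix $Q$ with $Q'Q=I$ and $QQ'=M_X$, and put $Y^\perp=Q'Y$, $D^\perp=Q'D$ and $Z^\perp=Q'Z$.

We normalize the residualized factors and the entries of $U$ to have unit variance. We rotate the factors so that $\Lambda'\Lambda=\Psi=\operatorname{diag}(\psi_1,\dots,\psi_J)$. Define
$$
\psi=\min_j\psi_j,\qquad s=\sqrt{m/p},\qquad \theta_j=s\psi_j,\qquad\Theta=s\Psi,\qquad\theta=s\psi .
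$$
The covariance matrix $\Omega$ of $(\epsilon_{y,i},\epsilon_{d,i})$ has entries $\sigma_y^2,\sigma_{yd},\sigma_d^2$. Put
$$
\kappa=\sigma_{yd}/\sigma_y^2,\qquad v_i=\epsilon_{d,i}-\kappa\epsilon_{y,i},\qquad\sigma_v^2=\operatorname{Var}(v_i),\qquad\omega^2=\|\rho\|^2+\sigma_v^2 .
$$

### 2.2 The Working Model: Spectral Variances

Let $K=Z^\perp Z^{\perp\prime}$ and $H=(K-pI)/\sqrt{mp}$. The eigenvalues of $H$ approximately follow the standardized Marchenko–Pastur law
$$
\mu(dt)=\frac{\sqrt{4-(t-s)^2}}{2\pi(1+st)}\mathbf 1\{|t-s|<2\}\,dt+(1-s^{-2})_+\,\delta_{-1/s}(dt).
$$
Define
$$
a_j(t)=1+\frac{\theta_j(\theta_j-t)}{1+s\theta_j},\qquad w(t)=\sigma_v^2+\sum_{j=1}^J\frac{\rho_j^2}{a_j(t)},
$$
and
$$
h=\Big(\int\frac{d\mu}{w}\Big)^{-1},\qquad q=\omega^2-h,\qquad \Sigma_n=\frac{\sigma_y^2}{mq}. \tag{2}
$$

To motivate these quantities, let $V=D^\perp-\kappa Q'\boldsymbol\epsilon_y$. The coordinate of $V$ along an eigenvector of $H$ with eigenvalue $t$ has variance close to $w(t)$. The covariance between $D^\perp$ and the structural error is the same along all eigenvectors. Weights that sum to zero across eigenvectors therefore remove the endogeneity and retain the differences in variance.

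The best such weights are $1-h/w(t)$. The harmonic mean $h$ is the analogue of Kolmogorov's interpolation error for a stationary time series.

### 2.3 The Estimation

We estimate $w$ by averaging over $L=\lceil\log m\rceil$ blocks of eigenvectors.

**Algorithm (Spectral IV).**

**Step 1:** *Pilot estimator.* Let $G_0=K-(\operatorname{tr}K/m)I$. Compute
$$
\check\alpha=\frac{D^{\perp\prime}G_0Y^\perp}{D^{\perp\prime}G_0D^\perp},\qquad \check\epsilon=Y^\perp-D^\perp\check\alpha,\qquad\hat\sigma_y^2=\frac{\|\check\epsilon\|^2}{m},\qquad \hat V=D^\perp-\frac{\check\epsilon'D^\perp}{\|\check\epsilon\|^2}\,\check\epsilon .
$$

**Step 2:** *Spectral blocks.* Order an orthonormal eigenbasis of $K$ by increasing eigenvalue, resolving ties by any rule that depends only on $(Z,X)$. Divide the last $\min(m,p)$ vectors into $L$ consecutive blocks whose sizes differ by at most one. Add any remaining vectors to the first block. Let $P_b$ be the projection on block $b$, and let $m_b$ be its rank. Compute
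$$
\hat w_b=\frac{\|P_b\hat V\|^2}{m_b},\qquad\hat h=\Big(\sum_b\frac{m_b}{m\hat w_b}\Big)^{-1},\qquad\hat G=\sum_b\Big(1-\frac{\hat h}{\hat w_b}\Big)P_b .
$$

**Step 3:** *Estimation of $\alpha$.* Let $T=\sqrt m\,D^{\perp\prime}G_0D^\perp/(\|G_0\|_F\|D^\perp\|^2)$. Set $\hat D=\hat G\hat V$ if $T>1/L$, and $\hat D=G_0\hat V$ otherwise. Report
$$
\hat\alpha=\frac{\hat D'Y^\perp}{\hat D'D^\perp},\qquad\hat\Sigma_n=\frac{\hat\sigma_y^2\|\hat D\|^2}{(\hat D'D^\perp)^2}.
$$

Both $G_0$ and $\hat G$ have trace exactly zero. The switch in Step 3 handles very weak signals. There the block variances are hard to distinguish, but the best weights are nearly linear in the eigenvalue.

## 3 Theoretical results

**Assumption 1.** *(Dimensions and factors).*

*(i) $J$ is fixed, $m\ge cn$ and $p\ge cn$.*

*(ii) $\psi>0$, $\max_j\psi_j\le C\psi$ and $c\le\|\rho\|\le C$.*

*(iii) $F'M_XF/m\xrightarrow{p}I_J$, and the largest row norm of $M_XF$ is $o_P(\sqrt n)$.*

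**Assumption 2.** *(Errors).*

*(i) $(F,X)$, $U$ and $(\boldsymbol\epsilon_y,\boldsymbol\epsilon_d)$ are mutually independent.*

*(ii) The entries of $U$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment.*

*(iii) The pairs $(\epsilon_{y,i},\epsilon_{d,i})$ are i.i.d. with mean zero and uniformly bounded fourth moments, and $\lambda_{\min}(\Omega)\ge c$.*

These are Lee's design and moment conditions, with two differences. We use independence where Lee states conditional mean restrictions, and we impose nondegeneracy of $\rho$ and $\Omega$ explicitly. The loadings may be sparse or dense, and $\psi$ need not diverge.

We first describe the quantity $q$ in (2).

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) $q\asymp\min(1,\theta^2)$.*

*(ii) $q=\|\rho\|^2+o(1)$ if and only if $\theta\to\infty$.*

*(iii) If $\theta\to0$, then $q\sim(\rho'\Theta\rho)^2/\omega^2$.*

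*(iv) If $J=1$ and $\lambda=\rho^2/\sigma_v^2$, then $q=\rho^2\ell/(1+\ell)$, where $\ell$ is the positive root of*
$$\ell\{1+(1+s\theta)(\ell+\lambda)\}=\theta^2(\ell+\lambda).$$

The next theorem is our main result.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $p=o(n^2\psi^2)$, then*
$$\Sigma_n^{-1/2}(\hat\alpha-\alpha)\xrightarrow{d}N(0,1),\qquad\hat\Sigma_n/\Sigma_n\xrightarrow{p}1 .$$

*(ii) If $p=o(n\psi^2)$, both conclusions hold with $\Sigma_n$ replaced by $\sigma_y^2/(m\|\rho\|^2)$. They remain true when $U$ is replaced by $U\Sigma_u^{1/2}$, for any deterministic covariance matrix with $\|\Sigma_u\|\le C$.*

The variance in (ii) is that of the full-sample oracle in Lee's Theorem 5. Lee's conditions $\psi\to\infty$ and $p=o(n\psi)$ imply $p=o(n\psi^2)$. Thus $\hat\alpha$ attains the oracle variance in all of Lee's regimes. It is strictly more efficient than the ridgeless estimator when $p/n$ is bounded or $r/n$ has a positive limit. Part (ii) also covers correlated idiosyncratic errors, which Lee leaves for future work.

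When $\theta\to\infty$, the leading components estimate the factor space consistently, so oracle efficiency by some method is to be expected. The harder case is bounded $\theta$. There, root-$n$ inference survives whenever $\theta$ stays away from zero, even below the PCA threshold $\theta=1$.

We next show that Theorem 2(i) cannot be improved. In the *Gaussian model*, $X$ is fixed, $F$ and $U$ have i.i.d. standard normal entries, and the errors are jointly normal. Fix reference parameters $(\alpha_0,\rho_0,\Omega_0,\Psi)$ that satisfy the assumptions, and compute $q$ and $\Sigma_n$ at these values. Let $\mathcal N(\varepsilon)$ be the set of parameters in (1) with
$$
|\alpha-\alpha_0|+\|\rho-\rho_0\|+\|\Omega-\Omega_0\|+\|\Lambda'\Lambda-\Psi\|/\psi\le\varepsilon .
$$

**Theorem 3.** *Consider the Gaussian model, and let the infima range over all estimators.*

*(i) Suppose $p=o(n^2\psi^2)$. Let $\varepsilon_n=(mq)^{-1/4}$ and*
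$$\mathcal R_{n,A}(\tilde\alpha)=\sup_{\mathcal N(\varepsilon_n)}E\min\{(\tilde\alpha-\alpha)^2/\Sigma_n,\;A\}.$$
*Then*
$$\lim_{A\to\infty}\liminf_{n\to\infty}\inf_{\tilde\alpha}\mathcal R_{n,A}(\tilde\alpha)=\lim_{A\to\infty}\limsup_{n\to\infty}\mathcal R_{n,A}(\hat\alpha)=1 .$$

*(ii) Suppose $n^2\psi^2=O(p)$. For every $\varepsilon>0$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\inf_{\tilde\alpha}\sup_{\mathcal N(\varepsilon)}P(|\tilde\alpha-\alpha|>c)>0 .$$

These lower bounds apply to every larger class of distributions. They do not exclude gains from further restrictions, such as sparse loadings or a known non-Gaussian law.

Finally, let $\hat\alpha_R$ be Lee's estimator. It splits the sample into halves, independently of the data, and partials out the controls within each half. The minimum-norm first stage from one half supplies the instrument for the other, and the two IV estimates are averaged. We treat the range that Lee's Assumption 4(ii) excludes.

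**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $m_*=n/2-r\ge cn$, and Assumption 1(iii) holds in each half with $m_*$ in place of $m$ and with controls of rank $r$. Let $\psi\to\infty$, $n\psi=O(p)$ and $p=o(n^2\psi^2)$. Then $\Sigma_R^{-1/2}(\hat\alpha_R-\alpha)\xrightarrow{d}N(0,1)$, where*
$$
\Sigma_R=\frac{\sigma_y^2\,\rho'\Psi_*^2\rho+(p/m_*)\{\sigma_y^2(\|\rho\|^2+\sigma_d^2)+\sigma_{yd}^2\}}{2m_*(\rho'\Psi_*\rho)^2},\qquad\Psi_*=\Psi(I+m_*\Psi/p)^{-1}.
$$

In this range, with one factor and $r=o(n)$, the ridgeless estimator has the oracle variance if and only if $p=o(n\psi^2)$. With several factors of unequal strength it generally does not, because $\Psi_*\rho$ need not be proportional to $\rho$. When $\theta\to0$, Theorems 1 and 4 give
$$
\frac{\Sigma_R}{\Sigma_n}\sim\frac{m^2}{2m_*^2}\Big(1+\frac{2\sigma_{yd}^2}{\sigma_y^2\omega^2}\Big)\ge2 .
$$

## 4 Practical recommendations

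The procedure requires one $m\times m$ eigendecomposition. Unlike the ridgeless estimator, it has no interpolation threshold to cross, so there is no need to add instruments or shrink the first-stage sample for that purpose.

Table 1 evaluates the variance formulas for $J=1$, $r=0$, $\rho=\sigma_y=\sigma_d=1$, $\sigma_{yd}=0.4$ and $p/n\to\infty$.

| | $\theta=1/2$ | $\theta=1$ | $\theta=2$ |
|---|---|---|---|
| Ridgeless | 18.28 | 5.32 | 2.08 |
| Spectral IV (the minimax bound) | 8.00 | 2.54 | 1.31 |

Table 1: Asymptotic variances relative to the oracle variance.

These are limiting values, and we report no finite-sample evidence. The standard error relies on homoskedasticity, and it is not justified when $n\theta^2$ is bounded.

## 5 Conclusion

In the factor IV model, the oracle variance is attainable exactly when $p=o(n\psi^2)$, and uniformly consistent estimation is possible exactly when $p=o(n^2\psi^2)$. Between these boundaries, the Gaussian minimax variance is determined by the harmonic mean of a spectral variance function. A single estimator attains that variance under four moments and with many controls.

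## A Proofs for Section 3

Each claim can be checked along subsequences. We therefore assume that $s$, $\rho$ and $\Omega$ converge, and that each $\theta_j$ converges in $[0,\infty]$. This leaves three cases: $\theta\to0$, $\theta\asymp1$ and $\theta\to\infty$. Note that $s\le C$, and that $p=o(n^2\psi^2)$ is equivalent to $m\theta^2\to\infty$. We write $N=\sqrt{mp}$.

### A.1 Proof of Theorem 1

For $\operatorname{Im}z>0$, let $\tilde{\mathfrak m}(z)$ be the root with positive imaginary part of
$$\tilde{\mathfrak m}^2+(z-s)\tilde{\mathfrak m}+1=0. \tag{3}$$
The law $\mu$ has mean zero, variance one, and Stieltjes transform $\mathfrak m=-1/(z+\tilde{\mathfrak m})$. These are the usual Marchenko–Pastur formulas after the change of variable $t\mapsto1+st$ (Bai and Silverstein (2010), Chapter 3).

Since $1+st=(1-s)^2+s(t-s+2)$, the density of $\mu$ is at most $C(t-s+2)^{-1/2}$. Also,
$$a_j(t)=\frac{(1-\theta_j)^2+\theta_j(s+2-t)}{1+s\theta_j}, \tag{4}$$
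so $w$ is strictly increasing and exceeds $\sigma_v^2$ on $(-\infty,s+2)$.

**Lemma A.1.** *The function $\mathfrak m_j=\{\theta_j-z-(1+s\theta_j)\tilde{\mathfrak m}\}^{-1}$ is the Stieltjes transform of a probability measure $\nu_j$ supported in $\{|t|\le C(1+\theta_j)\}$. The measure $\nu=\sigma_v^2\mu+\sum_j\rho_j^2\nu_j$ has mass $\omega^2$. It equals $w\,d\mu$ on $(-\infty,s+2)$, and on all of $\mathbb R$ when $\theta$ is small enough.*

*Proof.* Consider the Jacobi matrix with diagonal $(\theta_j,s,s,\dots)$ and off-diagonal $(\sqrt{1+s\theta_j},1,1,\dots)$. By the Schur complement formula, its spectral measure at the first coordinate has transform $\mathfrak m_j$. This gives $\nu_j$ and the bound on its support.

The transform of $a_j\,d\nu_j$ is
$$a_j(z)\mathfrak m_j-\frac{\theta_j}{1+s\theta_j}=(1+\theta_j\tilde{\mathfrak m})\mathfrak m_j=\mathfrak m,$$
where the last equality follows from (3). Hence $a_j\,d\nu_j=d\mu$. The only zero of $a_j$ is $s+\theta_j+1/\theta_j\ge s+2$, and it lies outside the support of $\nu_j$ when $\theta$ is small. □

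*Proof of Theorem 1.* If $\theta\to\infty$, then (4) gives $w-\sigma_v^2\to0$ uniformly on the support of $\mu$. Thus $q=\|\rho\|^2+o(1)$.

If $\theta\to0$, then uniformly on bounded sets,
$$w(t)=\omega^2+(\rho'\Theta\rho)t+O(\theta^2). \tag{5}$$
Lemma A.1 gives $\int w\,d\mu=\omega^2$. Therefore
$$\frac1h-\frac1{\omega^2}=\int\frac{(w-\omega^2)^2}{\omega^4w}\,d\mu\sim\frac{(\rho'\Theta\rho)^2}{\omega^6},$$
which proves (iii).

For positive finite $\theta_j$, strict Jensen's inequality gives $\sigma_v^2<h<\int w\,d\mu\le\omega^2$. Hence $0<q<\|\rho\|^2$, including at $s=0$. Write
$$w(t)=\sigma_v^2+\rho'(I+s\Theta)(I+s\Theta+\Theta^2-t\Theta)^{-1}\rho,$$
which also defines $q$ for non-diagonal $\Theta$. After shifting $t$ by $s$, dominated convergence shows that $q$ is continuous in $(s,\Theta,\rho,\sigma_v)$. This settles the case $\theta\asymp1$ and proves (i) and (ii).

The three cases also show the following stability property:
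$$\text{changing }(\Theta,\rho,\sigma_v)\text{ by }(o(\theta),o(1),o(1))\text{ multiplies }q\text{ by }1+o(1). \tag{6}$$

For (iv), put $z_0=\theta+(1+\lambda)(1+s\theta)/\theta>s+2$ and $\ell=\theta\{\theta+\tilde{\mathfrak m}(z_0)\}/(1+s\theta)$. Since $a_1(t)+\lambda=\theta(z_0-t)/(1+s\theta)$,
$$\int\frac{d\mu}{a_1+\lambda}=\frac1{1+\lambda+\ell}.$$
Now $1/w=\sigma_v^{-2}\{1-\lambda/(a_1+\lambda)\}$, so $q=\rho^2\ell/(1+\ell)$. The inequality $0<q<\rho^2$ forces $\ell>0$. Substituting the definition of $\ell$ into (3) gives the stated equation. □

### A.2 Technical lemmas

In Sections A.2 and A.3 we condition on $(F,X)$. It suffices to treat deterministic sequences that satisfy Assumption 1(iii).

Let $B_n=(F'M_XF/m)^{1/2}\to I$. Replace $(F,\rho,\Lambda)$ by $(FB_n^{-1},B_n\rho,\Lambda B_n)$ and rotate again. The data do not change. By (6), we may thus assume that
$$Q'F=\sqrt m\,(f_1,\dots,f_J),\qquad\Lambda=(\sqrt{\psi_1}\,l_1,\dots,\sqrt{\psi_J}\,l_J),$$
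where the $f_j$ are orthonormal and the $l_j$ are orthonormal.

Let $\zeta_1,\dots,\zeta_p$ be the columns of $Q'U$, and put $x_j=Q'Ul_j/\sqrt m$. Then
$$
H=H_0+\mathsf W\mathsf C\mathsf W',\qquad H_0=\frac1N\Big(\sum_k\zeta_k\zeta_k'-pI\Big),\qquad\mathsf C=\begin{pmatrix}\Theta&(s\Theta)^{1/2}\\(s\Theta)^{1/2}&0\end{pmatrix}, \tag{7}
$$
where $\mathsf W=(f_1,\dots,f_J,x_1,\dots,x_J)$. Put $H_c=H-(\operatorname{tr}H/m)I=G_0/N$.

Write $g=Q'F\rho$, $\epsilon=Q'\boldsymbol\epsilon_y$ and $v=Q'(v_1,\dots,v_n)'$, so that $V=g+v$ and $D^\perp=V+\kappa\epsilon$. For symmetric $B$, define
$$\|B\|_g^2=\|Bg\|^2+\sigma_v^2\|B\|_F^2.$$

A quadratic form with matrix $B$ in independent centered variables with bounded fourth moments has variance at most $C\|B\|_F^2$. Hence, for symmetric $B$ that depends only on $U$, each of
$$
V'B\epsilon,\qquad\epsilon'B\epsilon-\sigma_y^2\operatorname{tr}B,\qquad V'BV-g'Bg-\sigma_v^2\operatorname{tr}B \tag{8}
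$$
has conditional second moment at most $C\|B\|_g^2$. Similarly, for deterministic $B$ and $\mathbf a$,
$$E|\zeta_k'B\zeta_k-\operatorname{tr}B|^2\le C\|B\|_F^2,\qquad E|\mathbf a'\zeta_k|^4\le C\|\mathbf a\|^4. \tag{9}$$

**Lemma A.2.** *For any sequence $\theta$, we have $\|H_0\|_F^2=O_P(m)$, $\|(H-\theta_j)f_j\|=O_P(1+\sqrt\theta)$, and*
$$\|H_c\|_F=O_P(\sqrt m+\theta),\qquad\|H_c\|_g+|g'H_cg-m\rho'\Theta\rho|=O_P(\sqrt m(1+\theta)).$$

*Proof.* For deterministic $B$,
$$E\{\operatorname{tr}(BH_0)\}^2\le C\|B\|_F^2/m,\qquad E(x_jx_j')\preceq CI/m. \tag{10}$$
The first bound gives $E\|H_0\|_F^2\le Cm$, $E\|H_0f_j\|^2\le C$, $\operatorname{tr}H_0=O_P(1)$ and $f_j'H_0f_k=O_P(m^{-1/2})$. The second gives $\|x_j\|=O_P(1)$ and $f_j'x_k=O_P(m^{-1/2})$. Substitute these into (7). □

Let $Q_i'$ be row $i$ of $Q$, and put $\tilde Q_i=(I-\sum_jf_jf_j')Q_i$. When $\theta=O(1)$, fix $\tau$ such that $\mu$ and all $\nu_j$ are supported in $[-\tau+1,\tau-1]$. The next lemma uses the standard leave-one-out resolvent method, arranged to be uniform in $p/m$.

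**Lemma A.3.** *Suppose $\theta=O(1)$. Let $z=t+\mathrm i\eta$, $\eta=m^{-c_0}$ and $R=(H-z)^{-1}$. For a sufficiently small constant $c_0\in(0,1/5)$, each of the following has integral $O_P(m^{-1/5})$ over $t\in[-\tau,\tau]$:*
$$
\Big|\frac{\operatorname{tr}R}m-\mathfrak m\Big|,\quad|f_j'Rf_k-\mathbf 1_{j=k}\mathfrak m_j|,\quad\Big(\frac1m\sum_i\big|Q_i'RQ_i-\|Q_i\|^2\mathfrak m\big|^2\Big)^{1/2},\quad\max_i|\tilde Q_i'Rf_j| .
$$

*Proof.* In this proof, $\lesssim$ and $O(\cdot)$ hide factors $C\eta^{-C}$, with $C$ independent of $c_0$ and $t$. We write $\|\cdot\|_{L^2}$ for the root mean square.

Let $\chi_k=\mathbf 1\{\|\zeta_k\|^2\le N/\eta\}$. By (9), $P(\chi_k=0)\le C\eta^2/p$. We may therefore replace $\zeta_k\zeta_k'$ by $\chi_k\zeta_k\zeta_k'$ in $H_0$, which changes nothing with probability approaching one. We leave the $x_j$ unchanged.

Let $R_0$ be the resolvent of this truncated matrix, and let $R_k$ be the resolvent after deleting $\chi_k\zeta_k\zeta_k'/N$. With $\beta_k=(1+\chi_k\zeta_k'R_k\zeta_k/N)^{-1}$,
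$$R_0=R_k-\chi_k\beta_kR_k\zeta_k\zeta_k'R_k/N,\qquad R_0\zeta_k=\beta_kR_k\zeta_k. \tag{11}$$
Since $\beta_k=1-\chi_k\zeta_k'R_0\zeta_k/N$, we have $|\beta_k|\le1+\eta^{-2}$. Below, $\mathbf a$ and $\mathbf b$ are deterministic vectors of norm at most one.

*Step 1: Concentration of $\beta_k$.* By (9) and (11), $\|\mathbf a'(R_0-R_k)\mathbf b\|_{L^2}\lesssim1/N$. The Efron–Stein inequality gives $\operatorname{Var}(\mathbf a'R_0\mathbf b)\lesssim p/N^2=1/m$.

Put $\mathfrak m_*=E\operatorname{tr}R_0/m$. Averaging these two bounds over a basis and using (9),
$$\|\zeta_k'R_k\zeta_k/m-\mathfrak m_*\|_{L^2}\lesssim m^{-1/2}.$$
Thus $\Delta_k=\beta_k^{-1}-(1+s\mathfrak m_*)$ satisfies $\|\Delta_k\|_{L^2}\lesssim p^{-1/2}$.

Take expectations in $\beta_k(1+s\mathfrak m_*)=1-\beta_k\Delta_k$. For small $c_0$, this shows that $\beta_*=(1+s\mathfrak m_*)^{-1}$ satisfies $|\beta_*|\lesssim1$. With $\tilde{\mathfrak m}_*=\beta_*\mathfrak m_*$, it follows that
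$$
\|\beta_k-\beta_*\|_{L^2}+\|\chi_k\beta_k-\beta_*\|_{L^2}\lesssim p^{-1/2},\qquad\|\beta_k\zeta_k'R_k\zeta_k/m-\tilde{\mathfrak m}_*\|_{L^2}\lesssim m^{-1/2}. \tag{12}
$$

*Step 2: Deterministic vectors.* By (11),
$$I+zR_0=N^{-1}\sum_k\chi_k\beta_kR_k\zeta_k\zeta_k'-s^{-1}R_0.$$
Apply $\mathbf a'(\cdot)\mathbf b$ and take expectations. Using (12), $s^{-1}p^{-1/2}=m^{-1/2}$ and $(\beta_*-1)/s=-\tilde{\mathfrak m}_*$, we obtain
$$(z+\tilde{\mathfrak m}_*)E(\mathbf a'R_0\mathbf b)=-\mathbf a'\mathbf b+O(m^{-1/2}).$$
Average over a basis and multiply by $\beta_*=1-s\tilde{\mathfrak m}_*$. This shows that $\tilde{\mathfrak m}_*$ solves (3) up to $O(m^{-1/2})$.

We have $\operatorname{Im}\tilde{\mathfrak m}_*>0$, while the other root of (3) has imaginary part below $-\eta$. Hence $\tilde{\mathfrak m}_*=\tilde{\mathfrak m}+O(m^{-1/2})$, and
$$E(\mathbf a'R_0\mathbf b)=\mathfrak m\,\mathbf a'\mathbf b+O(m^{-1/2}). \tag{13}$$

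*Step 3: The vectors $x_j$.* For $u\in\mathbb R^p$ with $\|u\|\le1$, put
$$x=m^{-1/2}\sum_ku_k\zeta_k,\qquad y=\mathbf a+x,\qquad y_k=y-m^{-1/2}u_k\zeta_k.$$
Then $y_k$ is independent of $\zeta_k$, and $E\|y_k\|^4\le C$. By (11),
$$y'R_0x=m^{-1/2}\sum_ku_k\beta_k\,y_k'R_k\zeta_k+\sum_ku_k^2\beta_k\,\zeta_k'R_k\zeta_k/m .$$
Since $E(y_k'R_k\zeta_k)=0$ and $\sum_k|u_k|\le\sqrt p$, (12) gives $E(y'R_0x)=\|u\|^2\tilde{\mathfrak m}+O(m^{-1/2})$. Subtracting the case $\mathbf a=0$,
$$E(\mathbf a'R_0x)=O(m^{-1/2}),\qquad E(x'R_0x)=\|u\|^2\tilde{\mathfrak m}+O(m^{-1/2}). \tag{14}$$

Next, the difference $y'R_0y-y_k'R_ky_k-u_k^2\tilde{\mathfrak m}_*$ equals
$$-\frac{\chi_k\beta_k}N(y_k'R_k\zeta_k)^2+\frac{2u_k\beta_k}{\sqrt m}y_k'R_k\zeta_k+u_k^2\Big(\frac{\beta_k\zeta_k'R_k\zeta_k}m-\tilde{\mathfrak m}_*\Big).$$
Its second moment is $\lesssim N^{-2}+u_k^2/m$. Efron–Stein gives $\operatorname{Var}(y'R_0y)\lesssim1/m$.

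Put $\mathsf A_0=\mathsf W'R_0\mathsf W$ and $\bar{\mathsf A}_0=\operatorname{diag}(\mathfrak mI_J,\tilde{\mathfrak m}I_J)$. By polarization,
$$E\|\mathsf A_0-\bar{\mathsf A}_0\|\lesssim m^{-1/2}. \tag{15}$$

*Step 4: The maximum over $i$.* Let
$$\Delta_{ik}=\tilde Q_i'R_0y-\tilde Q_i'R_ky_k=\beta_k(\tilde Q_i'R_k\zeta_k)\Big(\frac{u_k}{\sqrt m}-\frac{\chi_k\zeta_k'R_ky_k}N\Big).$$
Let $E_k$ denote expectation given $\zeta_1,\dots,\zeta_k$. The martingale differences of $\tilde Q_i'R_0y$ are $(E_k-E_{k-1})\Delta_{ik}$. We have
$$E_{k-1}|\Delta_{ik}|^2\lesssim u_k^2/m+E_{k-1}\|y_k\|^2/N^2,$$
so $\|\sum_kE_{k-1}|\Delta_{ik}|^2\|_{L^2}\lesssim1/m$. Since $\sum_i\tilde Q_i\tilde Q_i'\preceq I$, we also have
$$\sum_iE|\Delta_{ik}|^4\lesssim\frac{nu_k^4}{m^2}+\frac1{N^4}E\big(\chi_k\|\zeta_k\|^4|\zeta_k'R_ky_k|^4\big)\lesssim\frac{u_k^2}m+\frac1{N^2}.$$
Rosenthal's martingale inequality now gives
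$$\sum_iE|\tilde Q_i'R_0y-E(\tilde Q_i'R_0y)|^4\lesssim1/m.$$
For $y=f_j$ or $y=x_j$, the means are $O(m^{-1/2})$ by (13) and (14). Therefore
$$E\max_i\|\tilde Q_i'R_0\mathsf W\|\lesssim m^{-1/4}. \tag{16}$$

*Step 5: Adding the factors.* The matrix $R-R_0=-R_0\mathsf W\mathsf C\mathsf W'R$ has rank at most $2J$ and norm at most $2/\eta$. Step 1 and (13) thus control the first and third quantities in the lemma. Since $\|\mathsf W\|=O_P(1)$, (16) controls the fourth.

For the second, let $\mathsf A=\mathsf W'R\mathsf W$ and $\bar{\mathsf A}=(\bar{\mathsf A}_0^{-1}+\mathsf C)^{-1}$. We have $\|\bar{\mathsf A}\|\le1/\eta$, because $\operatorname{Im}\bar{\mathsf A}_0^{-1}\preceq-\eta I$. The identities $\mathsf A=\mathsf A_0(I-\mathsf C\mathsf A)$ and $\bar{\mathsf A}=(I-\bar{\mathsf A}\mathsf C)\bar{\mathsf A}_0$ give
$$\mathsf A-\bar{\mathsf A}=(I-\bar{\mathsf A}\mathsf C)(\mathsf A_0-\bar{\mathsf A}_0)(I-\mathsf C\mathsf A).$$
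The upper left block of $\bar{\mathsf A}$ is diagonal, with entries $(1/\mathfrak m+\theta_j-s\theta_j\tilde{\mathfrak m})^{-1}=\mathfrak m_j$. Apply (15).

All four integrals are therefore $O_P(\eta^{-C}m^{-1/4})$. Choosing $c_0$ small completes the proof. □

We call a quantity *negligible*, and write $\mathrm{neg}$, if it is $O_P(m^{-c})$ for some $c>0$, uniformly over blocks. Multiplying by a fixed power of $L$ preserves negligibility.

Partition $\mathbb R$ into consecutive intervals $I_1,\dots,I_L$ with $\mu(I_b)=m_b/m$. The atom of $\mu$ has mass $(m-p)_+/m$. By the construction of the blocks, it lies in $I_1$, and the continuous part of $\mu$ gives each interval mass of order $1/L$.

Let $\hat\mu$ be the empirical spectral distribution of $H$, and let $\hat\nu_j$ be the spectral measure of $H$ at $f_j$.

**Lemma A.4.** *Suppose $\theta=O(1)$. The Lévy distances from $\hat\mu$ to $\mu$ and from $\hat\nu_j$ to $\nu_j$ are negligible. So are*
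$$
f_j'P_bf_k-\mathbf 1_{j=k}\nu_j(I_b),\qquad\frac1m\sum_i\Big(Q_i'P_bQ_i-\|Q_i\|^2\frac{m_b}m\Big)^2,\qquad\max_i|\tilde Q_i'P_bf_j| .
$$

*Proof.* Convolve each measure with the Cauchy law of scale $\eta$. This moves it by $O(\sqrt\eta)$ in Lévy distance. The resulting density at $t$ is $\pi^{-1}$ times the imaginary part of the Stieltjes transform at $t+\mathrm i\eta$. The smoothed versions of $\mu$ and $\nu_j$ have mass $1-O(\eta)$ on $[-\tau,\tau]$. By Lemma A.3, the smoothed pairs are within $O_P(\eta)$ in total variation. The Lévy distances are thus $O_P(\sqrt\eta)$.

By the density bound for $\mu$, every cut point of the partition is at least $cL^{-2}$ from $s\pm2$. Within half that distance of a cut point, $\mu$ and $\nu_j$ have no atoms, and their densities lie between $L^{-C}$ and $L^C$ by (4). Hence the eigenvalues adjacent to each block boundary lie within $O_P(L^C\sqrt\eta)$ of the corresponding cut point.

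Let $\mathcal B$ be the union of $\{|t|>\tau-1/2\}$ and the $\eta^{1/3}$-neighborhoods of the cut points. It has negligible mass under $\mu,\nu_j,\hat\mu$ and $\hat\nu_j$. With probability approaching one, an eigenvalue outside $\mathcal B$ belongs to block $b$ exactly when it lies in $I_b$.

Define
$$\varphi_b(u)=\frac1\pi\int_{I_b\cap[-\tau,\tau]}\operatorname{Im}\frac1{u-t-\mathrm i\eta}\,dt .$$
Then $0\le\varphi_b\le1$, and $|\varphi_b-\mathbf 1_{I_b}|\le C\eta^{2/3}$ outside $\mathcal B$. Consequently $\|P_b-\varphi_b(H)\|_F^2/m$ and $\|(P_b-\varphi_b(H))f_j\|$ are negligible.

Since $\sum_i(Q_i'BQ_i)^2\le\|B\|_F^2$, we may replace $P_b$ by $\varphi_b(H)$ in all three claims. They then follow by integrating Lemma A.3. □

Define the deterministic quantities
$$\bar w_b=\frac{\nu(I_b)}{\mu(I_b)},\qquad h_L=\Big(\sum_b\frac{\mu(I_b)}{\bar w_b}\Big)^{-1},\qquad\bar t_b=\frac1{\mu(I_b)}\int_{I_b}t\,d\mu ,$$
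and put $G^\circ=\sum_b\bar t_bP_b$. Note that $\operatorname{tr}G^\circ=0$.

**Lemma A.5.** *(i) If $\theta=O(1)$, then $h_L-h=O(\theta^2/L)$, so $\omega^2-h_L\sim q$.*

*(ii) If $\theta\to0$, then $\|H_c-G^\circ\|_g^2=o_P(m)$, $\|H_c\|_F^2/m\xrightarrow{p}1$ and $\sum_b\bar t_b^2\nu(I_b)=\omega^2+o(1)$.*

*Proof.* Let $\varphi$ be monotone on the support of $\mu$, and let $\bar\varphi$ be its blockwise $\mu$-average. On each block, compare $\varphi$ with its value at the leftmost support point. The atom contributes nothing to this comparison, so
$$\int(\varphi-\bar\varphi)^2d\mu\le C(\sup\varphi-\inf\varphi)^2/L. \tag{17}$$

(i) On any block where $d\nu=w\,d\mu$,
$$\int_{I_b}\Big(\frac1w-\frac1{\bar w_b}\Big)d\mu=\int_{I_b}\frac{(w-\bar w_b)^2}{w\bar w_b^2}\,d\mu .$$
If $\theta\to0$, sum this identity over $b$ and apply (5) and (17).

If $\theta\asymp1$, the same argument bounds the first block's contribution by $C/L$, because $w$ is bounded there. Every other block has mass at most $C/L$, which bounds the last block's contribution. For $1<b<L$, the number $1/\bar w_b$ lies between the extreme values on $I_b$ of the bounded monotone function $1/w$. These contributions sum to $O(1/L)$.

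(ii) For a unit vector $\mathbf a$, (9) gives
$$E\|H_0\mathbf a\|^2=m^{-1}\{E[\|\zeta_1\|^2(\mathbf a'\zeta_1)^2]-1\}=1+O(m^{-1/2}).$$
Also $E\|H-H_0\|_F^2\to0$. Hence the second moments of $\hat\mu$ and $\hat\nu_j$ have expectation $1+o(1)$.

By Lemma A.4 and $d\nu_j=(1+O(\theta))d\mu$, the interval $[-\tau,\tau]$ contributes $1+o_P(1)$ to each second moment. That contribution is bounded, so the complement contributes $o_P(1)$.

Let $\bar t(t)=\bar t_b$ on $I_b$. Discarding $\mathcal B$ as in Lemma A.4, both $\|H-G^\circ\|_F^2/m$ and $\|(H-G^\circ)f_j\|^2$ are at most
$$2\int(t-\bar t(t))^2d\mu+o_P(1),$$
which is $o_P(1)$ by (17). Since $\operatorname{tr}H=O_P(1)$, we may replace $H$ by $H_c$. The last claim follows from (5), (17) and $\int t^2d\mu=1$. □

### A.3 Asymptotic normality

**Lemma A.6.** *Suppose $\theta=O(1)$. Let $\gamma_b$ be deterministic and uniformly bounded, with $\sum_bm_b\gamma_b=0$ and $\varsigma^2=\sum_b\gamma_b^2\nu(I_b)\ge L^{-C}$. For $G=\sum_b\gamma_bP_b$,*
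$$\frac{V'G\epsilon}{\sigma_y\varsigma\sqrt m}\xrightarrow{d}N(0,1).$$

*Proof.* Lemma A.4 gives $\|G\|_g^2/m=\varsigma^2+\mathrm{neg}$. Because $\sum_bm_b\gamma_b=0$, it also gives $m^{-1}\sum_i(Q_i'GQ_i)^2=\mathrm{neg}$. Together with Assumption 1(iii), it gives
$$\max_i|Q_i'Gg|\le\max_i\|Q_i-\tilde Q_i\|\,\|Gg\|+\max_i|\tilde Q_i'Gg|=o_P(\varsigma\sqrt m).$$

Put $d=QGg/(\varsigma\sqrt m)$, and let $B$ be the off-diagonal part of $QGQ'/(\varsigma\sqrt m)$. Since $E(v_i\epsilon_{y,i})=0$, the diagonal contributes $o_P(1)$, and
$$\frac{V'G\epsilon}{\varsigma\sqrt m}=\sum_id_i\epsilon_{y,i}+\sum_{i\ne k}B_{ik}v_i\epsilon_{y,k}+o_P(1).$$
Here $\max_i|d_i|+\|B\|\xrightarrow{p}0$ and $\|d\|^2+\sigma_v^2\|B\|_F^2\xrightarrow{p}1$.

Condition on $U$. As in Rotar' (1979), replace the pairs $(v_i,\epsilon_{y,i})$ one at a time by Gaussian pairs with the same covariance. The statistic is affine in pair $i$. Its two coefficients have fourth moments at most $C\iota_i^2$, where $\iota_i=d_i^2+\sum_kB_{ik}^2$. By Taylor's theorem, the expectation of a test function with three bounded derivatives changes in total by at most $C\sum_i\iota_i^{3/2}=o_P(1)$.

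For Gaussian pairs, $\mathbf v=(v_i)$ is independent of $\boldsymbol\epsilon_y$. Given $\mathbf v$, the statistic is centered normal with variance $\sigma_y^2\|d+B\mathbf v\|^2$. This converges in probability to $\sigma_y^2$, because $\|B\|\xrightarrow{p}0$. □

#### A.3.1 Proof of Theorem 2

Neither $\hat\alpha$ nor $\hat\Sigma_n$ changes when $\hat D$ is rescaled. It suffices to show that $\hat\sigma_y^2-\sigma_y^2=o_P(1)$ and that, after rescaling,
$$
\frac{\hat D'\epsilon}{\sigma_y\sqrt{mq}}\xrightarrow{d}N(0,1),\qquad\frac{\hat D'D^\perp}{mq}\xrightarrow{p}1,\qquad\frac{\|\hat D\|^2}{mq}\xrightarrow{p}1. \tag{18}
$$

*Step 1: The pilot.* Let $e_n=1/(\sqrt m\min(1,\theta))\to0$. By (8), Lemma A.2 and $\operatorname{tr}H_c=0$,
$$D^{\perp\prime}H_cD^\perp=m\rho'\Theta\rho\,(1+O_P(e_n)),\qquad D^{\perp\prime}H_c\epsilon=O_P(\sqrt m(1+\theta)).$$
Thus $\check\alpha-\alpha=O_P(e_n)$. By (8) with $B=I$, both $\hat\sigma_y^2-\sigma_y^2$ and $\check\epsilon'D^\perp/\|\check\epsilon\|^2-\kappa$ are $O_P(e_n)$. Consequently,
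$$\hat V=(1+\delta_1)V+\delta_2\epsilon,\qquad\delta_1,\delta_2=O_P(e_n). \tag{19}$$

Moreover, $T=(1+o_P(1))\sqrt m\,\rho'\Theta\rho/(\omega^2\|H_c\|_F)$. If $\theta\ge c$, Lemma A.2 gives $P(T>1/L)\to1$. If $\theta\le L^{-2}$, Lemma A.5(ii) gives $P(T\le1/L)\to1$.

*Step 2: The block instrument.* Suppose $\theta\ge L^{-2}$, so that $e_n$ is negligible, and take $\hat D=\hat G\hat V$. Let $w_b=\sigma_v^2+\|P_bg\|^2/m_b$.

Since $\sum_b\|P_b\|_g^2=m\omega^2$, the quantities in (8) with $B=P_b$ are $O_P(\sqrt m)$ uniformly in $b$. By (19),
$$\hat w_b=w_b+\mathrm{neg},\qquad\hat V'P_bD^\perp/m_b=w_b+\mathrm{neg}.$$

Set $w_b^*=w_b$ if $\theta\to\infty$, and $w_b^*=\bar w_b$ otherwise. In both cases $w_b^*\ge\sigma_v^2$, $\sum_bm_bw_b^*=m\omega^2$ and $w_b^*=w_b+\mathrm{neg}$, the last by Lemma A.4 when $\theta$ is bounded.

Let $h^*$ be the harmonic mean of the $w_b^*$ with weights $m_b/m$. Put $\gamma_b=1-h^*/w_b^*$ and $G=\sum_b\gamma_bP_b$. The $\gamma_b$ are bounded, and $\hat\gamma_b=1-\hat h/\hat w_b$ equals $\gamma_b+\mathrm{neg}$. Because $\sum_bm_b\hat\gamma_b=0$,
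$$
\hat D'\epsilon=(1+\delta_1)\sum_b\hat\gamma_bV'P_b\epsilon+\delta_2\sum_b\hat\gamma_b(\epsilon'P_b\epsilon-\sigma_y^2m_b)=V'G\epsilon+\sqrt m\cdot\mathrm{neg}. \tag{20}
$$
Direct calculation gives $\sum_bm_b\gamma_bw_b^*=\sum_bm_b\gamma_b^2w_b^*=m(\omega^2-h^*)$. Hence
$$\hat D'D^\perp/m=\omega^2-h^*+\mathrm{neg},\qquad\|\hat D\|^2/m=\omega^2-h^*+\mathrm{neg}. \tag{21}$$

If $L^{-2}\le\theta\le C$, then $h^*=h_L$ and $q\ge cL^{-4}$. Lemmas A.5(i) and A.6, with $\varsigma^2=\omega^2-h_L$, prove (18) for this instrument.

*Step 3: The case $\theta\to\infty$.* Let $\Pi$ be the spectral projection of $H$ on $(\theta/2,\infty)$. By (7) and Lemma A.2,
$$\operatorname{rank}\Pi\le2J+4\|H_0\|_F^2/\theta^2=o_P(m),\qquad\|(I-\Pi)f_j\|\le2\|(H-\theta_j)f_j\|/\theta=o_P(1).$$
The blocks that contain an eigenvalue above $\theta/2$ have total size $o_P(m)$. The other blocks contribute $o_P(m)$ to $\|g\|^2$. Therefore
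$$\Xi=\sum_b\min(m_b,\|P_bg\|^2)=o_P(m).$$
From the definitions of $h^*$ and $\gamma_b$,
$$m(h^*-\sigma_v^2)+\|G\|_F^2+\|Gg-g\|^2\le C\,\Xi .$$
Thus $\omega^2-h^*=\|\rho\|^2+o_P(1)$ and $V'G\epsilon=g'\epsilon+o_P(\sqrt m)$. By Assumption 1(iii), Lyapunov's theorem applies to $g'\epsilon=\rho'F'M_X\boldsymbol\epsilon_y$. Now (18) follows from (20), (21) and Theorem 1(ii).

*Step 4: The case $\theta\to0$.* Put $\gamma=\rho'\Theta\rho/\omega^2$, so that $\gamma^2\omega^2\sim q$. Rescale the instrument $G_0\hat V$ to $\hat D=\gamma H_c\hat V$. By (8), (19) and Lemmas A.2 and A.5(ii),
$$\hat D'\epsilon=\gamma V'G^\circ\epsilon+o_P(\sqrt{mq}), \tag{22}$$
and
$$\hat D'D^\perp=mq(1+o_P(1)),\qquad\|\hat D-\gamma G^\circ V\|=o_P(\sqrt{mq}).$$
By (8) and Lemmas A.4 and A.5(ii), $\|G^\circ V\|^2/m=\omega^2+o_P(1)$. Lemma A.6 applied to $G^\circ$ then gives (18) for this instrument.

If $\theta\le L^{-2}$, the algorithm selects this instrument with probability approaching one. If $L^{-2}\le\theta\to0$, it may select either. In that case (5) gives $\gamma_b=\gamma\bar t_b+O(\theta^2)$, so
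$$\|G-\gamma G^\circ\|_g=O(\theta^2\sqrt m)=o(\sqrt{mq}).$$
By (20), the block instrument also satisfies (22). Both choices have the same leading term, so (18) holds whichever is selected. This proves part (i).

*Step 5: Correlated errors.* The first claim of part (ii) follows from Theorem 1(ii). With noise $U\Sigma_u^{1/2}$, center $H$ and $H_0$ at $\operatorname{tr}\Sigma_u$ instead of $p$. This does not change $H_c$ or the blocks.

Then $N\operatorname{tr}(BH_0)$ is a centered quadratic form in $\operatorname{vec}U$ with matrix $\Sigma_u\otimes QBQ'$. The squared Frobenius norm of that matrix is at most $Cp\|B\|_F^2$. Also $E(x_jx_j')=(l_j'\Sigma_ul_j)I/m$. Hence (10) and Lemma A.2 still hold. For $\theta\to\infty$, Steps 1–3 use no other property of the noise. □

### A.4 Proof of Theorem 3

We first remove the controls. The coefficients from regressing $(Y,D,Z)$ on $X$ equal $(\delta+\alpha\xi,\xi,\Gamma)$ plus Gaussian noise independent of the residualized data. Give $(\delta+\alpha\xi,\xi,\Gamma)$ a centered Gaussian prior whose variance tends to infinity, with $n$ fixed. The dependence of the coefficients' law on the other parameters then vanishes in total variation.

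For bounded losses it therefore suffices to consider the residualized data. These follow the Gaussian model with $m$ observations and no controls. We drop the superscript $\perp$, and we drop the subscript on $\rho_0$ and $\Omega_0$.

Give the columns of $\Lambda$ independent $N(0,\psi_jI_p/p)$ priors. Let $V=F\rho+v$ and $Z=F\Lambda'+U$, and write $\langle\cdot\rangle=E(\cdot\mid V,Z)$. If $\mathsf p$ is the joint density of $(V,Z)$, then
$$S:=-\nabla_V\log\mathsf p(V,Z)=\langle v\rangle/\sigma_v^2.$$
Since $v$ is independent of $(F,Z)$, for a bounded matrix $B$ and a projection $\Pi$ that depend only on $Z$,
$$E(S'BV)=E\operatorname{tr}B,\qquad E\|\Pi S\|^2\le\sigma_v^{-2}E\operatorname{rank}\Pi. \tag{23}$$

**Lemma A.7.** $E\|V-hS\|^2\le(1+o(1))mq+O(1+\sqrt{mq})$.

*Proof.* By (23), $E\|V-hS\|^2=m\omega^2-2mh+h^2E\|S\|^2$. It suffices to show that
$$E\|S\|^2\le m/h+o(mq)+O(1+\sqrt{mq}). \tag{24}$$
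If $\theta\to\infty$, this follows from (23) and $h=\sigma_v^2+o(1)$. Assume from now on that $\theta=O(1)$.

*Step 1: A linear equation for the posterior mean.* Given $(V,Z)$ and one of $F$ and $\Lambda$, the other is Gaussian. Averaging the equations for these two conditional means gives
$$\langle F(I+\Lambda'\Lambda)\rangle=Z\langle\Lambda\rangle+S\rho',\qquad\langle\Lambda(p\Psi^{-1}+F'F)\rangle=Z'\langle F\rangle .$$
Eliminating $\langle\Lambda\rangle$,
$$\langle F\rangle(I+\Psi)-K\langle F\rangle(p\Psi^{-1}+mI)^{-1}=S\rho'+\mathcal E,$$
where
$$\mathcal E=-\big\langle F(\Lambda'\Lambda-\Psi)+Z\Lambda(F'F-mI)(p\Psi^{-1}+mI)^{-1}\big\rangle .$$

Gaussian moment bounds give $E\|\Lambda'\Lambda-\Psi\|^2\le C\psi^2/p$, $E\|F'F-mI\|^4\le Cm^2$ and $E\|Z\Lambda\|^4\le Cm^2(\psi^2+\psi)^2$. By the Jensen and Cauchy–Schwarz inequalities,
$$E\|\mathcal E\|_F^2\le C(\theta^2+\theta^4+s\theta^3)\le C\theta^2 .$$
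Substituting $K=pI+NH$, column $j$ of the equation becomes
$$a_j(H)\langle F_j\rangle=\rho_jS+\mathcal E_j. \tag{25}$$

*Step 2: Inverting the equation.* Let $\mathcal T$ be an interval on which every $a_j$ is bounded below by a positive constant, and let $\Pi=\mathbf 1_{\mathcal T}(H)$. Insert (25) into $V=\sigma_v^2S+\sum_j\rho_j\langle F_j\rangle$. On the range of $\Pi$, this gives
$$\Pi S=\Pi w(H)^{-1}V+\mathcal E_0,\qquad E\|\mathcal E_0\|^2\le C_{\mathcal T}\theta^2.$$
Take the inner product with $S$ and apply (23):
$$E\|S\|^2\le mE\int_{\mathcal T}\frac{d\hat\mu}w+\sigma_v^{-2}mE\hat\mu(\mathcal T^c)+C_{\mathcal T}\theta\sqrt m. \tag{26}$$

The Lévy distance from $\hat\mu$ to $\mu$ is $o_P(1)$ under the prior as well. Indeed, $H-H_0$ has rank at most $2J$, so changing $(F,\Lambda)$ moves $\hat\mu$ by $O(1/m)$, and Lemma A.4 applies.

*Step 3: The case $\theta\asymp1$.* For small $\varepsilon>0$, take $\mathcal T=[-3,s+2-\varepsilon]$, which is allowed by (4). Then (26) gives
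$$E\|S\|^2/m\le1/h+C\sqrt\varepsilon+o(1).$$
Letting $\varepsilon\downarrow0$ proves (24).

*Step 4: The case $\theta\to0$.* With probability at least $1-2e^{-m/2}$, the square roots of all eigenvalues of $UU'$ lie within $2\sqrt m$ of $\sqrt p$ (Davidson and Szarek (2001), Theorem II.13). On this event $\|H_0\|\le4+4s$.

Take $\mathcal T=[-\tau,\tau]$ with a constant $\tau\ge5+4s$. By the rank bound, $mE\hat\mu(\mathcal T^c)=O(1)$. Also $E\operatorname{tr}H=\operatorname{tr}\Theta$ and $E\|H\|_F^2\le Cm$. The Cauchy–Schwarz inequality then gives $mE\int_{\mathcal T}t\,d\hat\mu=O(\sqrt m)$.

On $\mathcal T$, write
$$1/w(t)=k_0+k_1t+\theta^2\varphi_n(t),$$
where $k_0=O(1)$, $k_1=O(\theta)$, and the $\varphi_n$ are uniformly bounded and uniformly Lipschitz. Since $\int t\,d\mu=0$,
$$mE\int_{\mathcal T}\frac{d\hat\mu}w=\frac mh+O(1+\theta\sqrt m)+o(m\theta^2).$$
Together with (26) and $q\asymp\theta^2$, this proves (24). □

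*Proof of Theorem 3.* Let $\epsilon\sim N(0,\sigma_y^2I_m)$ be independent of $(F,\Lambda,U,v)$. For a small angle $\phi$, define
$$
\epsilon_\phi=\epsilon\cos\phi+\frac{\sigma_y}{\sqrt h}V\sin\phi,\qquad V_\phi=V\cos\phi-\frac{\sqrt h}{\sigma_y}\epsilon\sin\phi,
$$
and set $D=V_\phi+\kappa\epsilon_\phi$ and $Y=\alpha_0D+\epsilon_\phi$. Given $\Lambda$, these data follow the Gaussian model with
$$
\alpha(\phi)=\alpha_0+\frac{\sigma_y\sin\phi}{\sqrt h\cos\phi+\kappa\sigma_y\sin\phi},\qquad\rho(\phi)=\Big(\cos\phi+\frac{\kappa\sigma_y}{\sqrt h}\sin\phi\Big)\rho,
$$
and $\Omega(\phi)=\Omega+O(\phi)$. Indeed, $Y-\alpha(\phi)D$ is a multiple of $\epsilon$.

The maps $(\epsilon,V)\mapsto(\epsilon_\phi,V_\phi)$ form a group of linear maps with determinant one. After $\Lambda$ is integrated out, the score at every $\phi$, written in the untransformed variables, is
$$\frac{\epsilon'(V-hS)}{\sigma_y\sqrt h}.$$
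The Fisher information is therefore the constant $\mathcal I=E\|V-hS\|^2/h$.

Give $\phi$ the prior density $\phi_0^{-1}\cos^2(\pi\phi/(2\phi_0))$ on $[-\phi_0,\phi_0]$. This prior has information $\pi^2/\phi_0^2$. The van Trees inequality (Gill and Levit (1995)) states that every estimator satisfies
$$E\{\tilde\alpha-\alpha(\phi)\}^2\ge\frac{\{E\alpha'(\phi)\}^2}{\mathcal I+\pi^2/\phi_0^2}. \tag{27}$$
Here $\alpha'(0)^2=\sigma_y^2/h$.

(i) Take $\phi_0=B/\sqrt{mq}$ for a fixed $B>0$. By Lemma A.7, the right side of (27) is at least
$$\frac{(1+o(1))\Sigma_n}{1+\pi^2h/B^2}.$$
Clipping $\tilde\alpha$ to the range of $\alpha(\phi)$ reduces its loss, and bounds the normalized loss by $CB^2$. Hence the same lower bound holds for the truncated loss once $A\ge CB^2$.

Since $\|\Lambda'\Lambda-\Psi\|=O_P(\psi/\sqrt p)$ and $\phi_0+p^{-1/2}=o(\varepsilon_n)$, the prior probability of $\mathcal N(\varepsilon_n)$ tends to one. Letting $n$, then $A$, then $B$ tend to infinity gives the lower bound of one.

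For the upper bound, every sequence in $\mathcal N(\varepsilon_n)$ satisfies Assumptions 1 and 2 after rotating the factors. Theorem 2 and (6) show that $\mathcal R_{n,A}(\hat\alpha)\to E\min(\chi_1^2,A)$, where $\chi_1^2$ is a chi-squared variable with one degree of freedom. This limit tends to one as $A\to\infty$.

(ii) Now $mq=O(1)$, so $\mathcal I=O(1)$ by Lemma A.7. Fix $\phi_0$ small enough that $\mathcal N(\varepsilon)$ has prior probability tending to one and $\alpha'(\phi)\ge c$ on $[-\phi_0,\phi_0]$. By (27), the mean squared error of every clipped estimator is bounded away from zero. Its error is also bounded, which gives the claim. □

### A.5 Proof of Theorem 4

Subscripts 1 and 2 denote the two halves, residualized and written in orthonormal coordinates of $\mathbb R^{m_*}$.

We use the theorem of Bai and Yin (1993). Suppose a $k\times p$ matrix $W$ has i.i.d. standardized entries with finite fourth moment, and $k/p\to y\in(0,1)$. Then the extreme eigenvalues of $WW'/p$ converge to $(1\pm\sqrt y)^2$. Here $n/p\to0$. Adding independent rows and letting $y\downarrow0$ gives $\|U_2U_2'/p-I\|=o_P(1)$.

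Also $\|F_2\|\,\|U_2\Lambda\|/p=O_P(n\sqrt\psi/p)=o_P(1)$. Therefore
$$\check D_2:=p(Z_2Z_2')^{-1}D_2=(I+F_2\Psi F_2'/p)^{-1}D_2+o_P(\sqrt n),$$
where the remainder is in Euclidean norm. It follows that
$$F_2'\check D_2=m_*(I+m_*\Psi/p)^{-1}\rho+o_P(n),\qquad\|\check D_2-D_2\|=\sqrt n\,\{O_P(n\psi/p)+o_P(1)\}.$$

The ridgeless coefficient multiplied by $p$ is $\mathbf b=Z_2'\check D_2=\Lambda F_2'\check D_2+U_2'\check D_2$. Since $\psi\to\infty$ and $n/p\to0$,
$$\Lambda'\mathbf b=m_*\Psi_*\rho+o_P(n\psi),\qquad\|\mathbf b-U_2'D_2\|=o_P(n\psi+\sqrt{np}).$$

Given $X$, the matrix $U_1$ is independent of $(D_1,\epsilon_1,D_2,Z_2,U_2)$. For vectors $\mathbf a_1,\mathbf a_2$ determined by those variables, $\mathbf a_1'U_1\mathbf a_2=O_P(\|\mathbf a_1\|\|\mathbf a_2\|)$. Using $p=o(n^2\psi^2)$, we obtain
$$D_1'Z_1\mathbf b=m_*^2\rho'\Psi_*\rho\,(1+o_P(1)),$$
$$\epsilon_1'Z_1\mathbf b=m_*\epsilon_1'F_1\Psi_*\rho+\epsilon_1'U_1U_2'D_2+o_P(n^{3/2}\psi+n\sqrt p).$$

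The same expansions hold with the halves exchanged. Hence
$$2m_*^2(\rho'\Psi_*\rho)(\hat\alpha_R-\alpha)=S_1+S_2+o_P(n^{3/2}\psi+n\sqrt p),$$
where
$$S_1=m_*(\epsilon_1'F_1+\epsilon_2'F_2)\Psi_*\rho,\qquad S_2=\epsilon_1'U_1U_2'D_2+\epsilon_2'U_2U_1'D_1 .$$

By Assumption 1(iii) and Lyapunov's theorem, $S_1$ is asymptotically normal with variance $2m_*^3\sigma_y^2\rho'\Psi_*^2\rho$.

Given $(F,X,\boldsymbol\epsilon_y,\boldsymbol\epsilon_d)$, the term $S_2$ is a sum of $p$ i.i.d. centered variables, one for each column of $U$. Each has fourth moment $O_P(n^4)$ by (9). Each has variance
$$\|\epsilon_1\|^2\|D_2\|^2+\|\epsilon_2\|^2\|D_1\|^2+2(\epsilon_1'D_1)(\epsilon_2'D_2),$$
which equals $2m_*^2\{\sigma_y^2(\|\rho\|^2+\sigma_d^2)+\sigma_{yd}^2\}(1+o_P(1))$. Lyapunov's theorem thus applies conditionally.

Since $S_1$ is a function of the conditioning variables, the two standardized terms converge jointly to independent standard normals. Adding their variances gives $\Sigma_R$. □
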